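# ON THE LOCAL MONOTONICITY OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on a Banach space which is locally Lipschitz, or is the sum of such a function and a lower semicontinuous convex one. Let $\bar x^*$ be a limiting subgradient of $f$ at $\bar x$, limits being taken in norm. We prove that the Clarke subdifferential is monotone near $(\bar x,\bar x^*)$ if and only if it is maximal monotone there, if and only if $f$ is variationally convex with respect to this subdifferential. The usual assumption that $\bar x^*$ is a regular subgradient is not needed. For a locally Lipschitz function on a Hilbert space we also prove that, at any Clarke subgradient, local maximal monotonicity forces the subdifferential to agree locally with that of a convex function. Both results fail for merely continuous functions. Both also fail for Mordukhovich's subdifferential of Lipschitz functions on the plane.

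## 1. Introduction

Monotonicity of the subdifferential characterizes convexity among lower semicontinuous functions. This is due to Poliquin [16] in finite dimensions, to Correa, Jofré and Thibault [6] in reflexive spaces, and to Luc [11] in all Banach spaces. Luc also observed that the choice of subdifferential plays no role.

In nonconvex optimization one usually has monotonicity only near a single pair $(\bar x,\bar x^*)$ of the graph, as in the local theory of the proximal point method [14]. What does this say about the function? Rockafellar [19] showed in $\mathbb R^n$ that it amounts to *variational convexity*: near the pair, the function has the same subgradients and values as a convex function lying below it. Khanh, Khoa, Mordukhovich and Phat [10] treat reflexive spaces; for recent uses of the notion see [2], [15]. The parallel characterization of prox-regularity is due to Poliquin and Rockafellar [17]; see also [3].

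These results assume that $\bar x^*$ is a regular, or even a proximal, subgradient. That assumption is already a first order form of the inequality to be deduced, whereas nonsmooth calculus and algorithms generally deliver only limiting subgradients. To our knowledge, it has not even been known whether a maximal monotone piece of a subdifferential must be cyclically monotone when the assumption is dropped.

We show that the local problem, unlike the global one, has an answer which depends on the subdifferential.

* For Clarke's subdifferential, a norm-limiting subgradient suffices in every Banach space (Theorems 3.1 and 3.2). The function must satisfy a condition on its epigraph, which holds for sums of locally Lipschitz and lower semicontinuous convex functions. The size of the resulting neighborhood is controlled a priori.
* For a locally Lipschitz function on a Hilbert space, every maximal monotone piece of Clarke's subdifferential is locally a piece of a convex subdifferential, with no condition on $\bar x^*$ (Theorem 3.4).
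* For Mordukhovich's subdifferential both statements are false. We determine which bounded continuous monotone maps of the plane occur as its pieces, and some of them are not gradients (Theorem 4.1).
* For Clarke's subdifferential of a merely continuous function both statements are false too (Example 4.2 and Theorem 4.3). So the positive results cannot be extended to all lower semicontinuous functions.

The mean value lemma of [11] gives no bound on the subgradients it produces, so it cannot be used near a single pair. We replace it by a mountain pass argument. The nonsmooth mountain pass theorem goes back to Chang [4], and we follow its derivation from Ekeland's principle [7] by Shi [20]. The closest earlier idea we know is the potential well theorem of Ioffe and Schwartzman [8].

## 2. Preliminaries

Let $X$ be a real Banach space and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with epigraph $C$. We norm $X\times\mathbb R$ by $\|x\|+|\alpha|$ and write $d_C$ for the distance to $C$. For a locally Lipschitz function $F$, $F^\circ$ is Clarke's directional derivative.

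The Clarke tangent cone $T_C(z)$ consists of the $w$ such that $d_C(z'+tw)/t\to0$ as $z'\to z$ in $C$ and $t\downarrow0$. Its polar $N_C(z)$ contains $\partial d_C(z)$. The Clarke subdifferential is
$$\partial f(x)=\{x^*:(x^*,-1)\in N_C(x,f(x))\}.$$
We use the calculus of [5]. In particular, if $p$ is Lipschitz near $x$ and $f+p$ has a finite local minimum at $x$, then
$$0\in\partial f(x)+\partial p(x).\tag{1}$$

Let $f(\bar x)$ be finite. A functional $\bar x^*$ is a *regular* subgradient at $\bar x$ if
$$f(x)\ge f(\bar x)+\langle\bar x^*,x-\bar x\rangle+o(\|x-\bar x\|).$$
It then belongs to $\partial f(\bar x)$.

We call $\bar x^*$ a *limiting* subgradient at $\bar x$ if for every $\mu>0$ there is a point $a$, with $\|a-\bar x\|<\mu$ and $|f(a)-f(\bar x)|<\mu$, which is a local minimizer of $f-\bar x^*+\mu\|\cdot-a\|$. Every norm limit of regular subgradients at points $x_k\to\bar x$ with $f(x_k)\to f(\bar x)$ is of this kind. In $\mathbb R^n$ there are no others, and the limiting subgradients form Mordukhovich's subdifferential $\partial_Mf(\bar x)$ [13].

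The localization $G_\varepsilon$ of $\partial f$ at $(\bar x,\bar x^*)$ is the set of pairs $(x,x^*)$ with $x^*\in\partial f(x)$ and
$$\|x-\bar x\|<\varepsilon,\qquad\|x^*-\bar x^*\|<\varepsilon,\qquad f(x)<f(\bar x)+\langle\bar x^*,x-\bar x\rangle+\varepsilon .$$

We say that $f$ is *admissible* at $\bar x$, with constants $K,s>0$, if the following hold on the open ball $W$ of radius $s$ about $(\bar x,f(\bar x))$.

**(A1)** There is a continuous map $R:W\to C$ with $\|R(z)-z\|\le Kd_C(z)$.

**(A2)** $(0,-1)\in T_C(x,\alpha)$ whenever $(x,\alpha)\in W$ and $\alpha>f(x)$.

Closed sets with a neighborhood retraction as in (A1) are the *$L$-retracts* of Ben-El-Mechaiekh and Kryszewski [1]. They include all Lipschitz neighborhood retracts, for instance the complementarity set $\{(u,v)\in\mathbb R^2_+:uv=0\}$.

**LEMMA 2.1.** *(i) If $f$ is $L$-Lipschitz on the open ball of radius $\varepsilon$ about $\bar x$, it is admissible at $\bar x$ with constants $\max(1,L)$ and $\varepsilon/2$.*

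*(ii) If $h$ is admissible at $\bar x$ with constants $K,s$ and $g$ is $L$-Lipschitz on $X$, then $g+h$ is admissible at $\bar x$ with constants $(1+L)^2K$ and $s/(1+L)$.*

*(iii) Let $g$ be locally Lipschitz, and let $h$ be lower semicontinuous and convex, or the indicator function of an $L$-retract. Then $g+h$ is admissible wherever it is finite.*

PROOF. For (i) take $R(x,\alpha)=(x,\max\{\alpha,f(x)\})$. The points in (A2) are interior to $C$.

For (ii), the map $\Psi(x,\alpha)=(x,\alpha+g(x))$ carries the epigraph of $h$ onto that of $g+h$, and both $\Psi$ and $\Psi^{-1}$ are $(1+L)$-Lipschitz. Hence $\Psi R\Psi^{-1}$ satisfies (A1). Property (A2) is preserved because $\Psi$ also commutes with vertical translations.

Admissibility is a local property, and near $\bar x$ a locally Lipschitz function agrees with a globally Lipschitz one. So by (ii) it suffices to prove (iii) for $g=0$. For the indicator function of a set with retraction $R_0$, take $R(x,\alpha)=(R_0x,\alpha^+)$; (A2) is clear.

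Let $h$ be convex, with epigraph $C$. Every point outside $C$ has a neighborhood on which some fixed $c\in C$ satisfies $\|c-z\|<2d_C(z)$. Glue these points $c$ by a partition of unity, and put $R(z)=z$ on $C$. This gives (A1) with $K=2$. Finally, $T_C(x,\alpha)$ contains $(0,h(x)-\alpha)$, which gives (A2). ∎

By (ii) we may translate and subtract an affine function so that
$$\bar x=0,\qquad \bar x^*=0,\qquad f(0)=0.\tag{2}$$
The next lemma is the main tool. It turns one point at which $f$ is too low into a first order violation of monotonicity by *small* subgradients.

**LEMMA 2.2.** *Assume (2). Let $f$ be admissible at $0$ with constants $K,s$, let $0$ be a limiting subgradient there, and let $0<\delta\le1$. Suppose that*
$$f(b)<-\delta\|b\|\quad\text{for some $b$ with}\quad\|b\|<\frac{\delta s}{15(2+K)^2}.$$
*Then there are distinct points $a,x$ with $(a,f(a)),(x,f(x))\in W$, and subgradients $a^*\in\partial f(a)$, $x^*\in\partial f(x)$ of norm less than $2\delta$, such that*
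$$\langle x^*-a^*,x-a\rangle\le-\tfrac\delta2\|x-a\| .$$

PROOF. Put $\eta=\delta/4$ and $\kappa=\delta s/(5(2+K)^2)$. Let $\beta=\max\{f(b),-2\delta\|b\|\}$ and $B=(b,\beta)$. Then $B\in C$, $\|B\|<\kappa$ and $\beta+\delta\|b\|<0$.

Take a small $\mu\in(0,\delta/10)$ and a corresponding point $a$ from the definition of a limiting subgradient. If $\mu$ is small enough, the point $A=(a,f(a))$ satisfies
$$\|A\|<\kappa,\qquad \beta+\delta\|b-a\|<f(a).$$
In particular $a\ne b$. By (1) there is $a^*\in\partial f(a)$ with $\|a^*\|\le\mu$.

The function $\varphi(y,\alpha)=\alpha+\delta\|y-a\|$ is convex and $1$-Lipschitz. Let $\Gamma$ be the complete space of continuous paths $\gamma:[0,1]\to C$ from $A$ to $B$, with the uniform metric $d$. Put $\Phi(\gamma)=\max_t\varphi(\gamma(t))$.

For small $\rho>0$, every path in $\Gamma$ contains a point $(y,\alpha)$ with $\|y-a\|=\rho$, and at that point $\varphi\ge f(a)+(\delta-\mu)\rho$. Therefore
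$$\Phi(\gamma)>\varphi(A)=f(a)>\varphi(B)\qquad\text{for all }\gamma\in\Gamma.\tag{3}$$

Since $0\in C$, the path $\gamma_0(t)=R((1-t)A+tB)$ satisfies $\|\gamma_0(t)\|\le(1+K)\kappa$. Hence $\Phi(\gamma_0)\le\varphi(A)+(2+K)\kappa$. Ekeland's principle gives $\gamma\in\Gamma$ with $d(\gamma,\gamma_0)\le(1+K)(2+K)\kappa/\eta$ and
$$\Phi(\gamma')\ge\Phi(\gamma)-\frac{\eta}{1+K}\,d(\gamma',\gamma)\qquad\text{for all }\gamma'\in\Gamma.\tag{4}$$
We have $\|\gamma(t)\|<5(2+K)^2\kappa/\delta=s$, so $\gamma$ lies in $W$. By (3), the compact set $Q=\{t:\varphi(\gamma(t))=\Phi(\gamma)\}$ lies in $(0,1)$.

Put $F=\varphi+Kd_C$. Then $F=\varphi$ on $C$, and $\varphi\circ R\le F$ on $W$. We claim that for some $t\in Q$
$$F^\circ(\gamma(t);w)\ge-\eta\qquad\text{whenever }\|w\|\le1.\tag{5}$$

Suppose not. The function $F^\circ$ is upper semicontinuous, and convex in its second argument. So a partition of unity gives a continuous map $w:[0,1]\to X\times\mathbb R$ with $\|w(t)\|\le1$, $w(0)=w(1)=0$ and
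$$F^\circ(\gamma(t);w(t))<-\eta\qquad\text{for all }t\in Q.\tag{6}$$
For large $n$, the path $\gamma_n=R\circ(\gamma+w/n)$ belongs to $\Gamma$, and $d(\gamma_n,\gamma)\le(1+K)/n$. By (4) and $\varphi\circ R\le F$, there is $t_n$ with
$$F\bigl(\gamma(t_n)+w(t_n)/n\bigr)\ge\Phi(\gamma)-\eta/n\ge F(\gamma(t_n))-\eta/n .$$
Let $t$ be a cluster point of $(t_n)$. The first inequality shows that $t\in Q$. The outer one gives $F^\circ(\gamma(t);w(t))\ge-\eta$, contrary to (6). The claim is proved.

Take $t$ as in (5) and write $z=\gamma(t)=(x,\alpha)$. By the Hahn–Banach theorem, $\partial F(z)$ contains an element of norm at most $\eta$. Moreover $\partial F(z)\subset\partial\varphi(z)+N_C(z)$. Thus there are $(u^*,-\lambda)\in N_C(z)$ and $j\in\partial\|\cdot\|(x-a)$ with
$$\|u^*+\delta j\|\le\eta,\qquad|\lambda-1|\le\eta .$$
Since $\lambda>0$, property (A2) forces $\alpha=f(x)$. Then (3) gives $x\ne a$. The functional $x^*=u^*/\lambda$ belongs to $\partial f(x)$, and $3/4\le\lambda\le5/4$ yields
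$$\|x^*\|\le\tfrac53\delta,\qquad\langle x^*,x-a\rangle\le-\tfrac35\delta\|x-a\| .$$
As $\|a^*\|<\delta/10$, the lemma follows. ∎

From now on $\omega:[0,\infty)\to\mathbb R$ is a continuous function, of any sign, with $\omega(0)=0$. We write $\Omega(t)=\int_0^t\omega$.

The last lemma covers the situation of [10], [17], [19], in which a lower bound for $f$ is given beforehand. Its proof uses a radial penalty, in the spirit of the proof of Rockafellar's maximality theorem by Ivanov and Zlateva [9]. Admissibility is not needed.

**LEMMA 2.3.** *Assume (2). Let $0<\varepsilon\le1$, $\delta=\varepsilon/16$ and $0<\rho\le\varepsilon/4$. Suppose that $f(z)\ge-\delta\|z\|$ for $\|z\|\le3\rho$, and that $|\omega|\le\delta$ on $[0,2\rho]$. Put $r=\min(\rho/2,\delta)$.*

*Let $(x,x^*)\in X\times X^*$ satisfy $\|x\|<r$, $\|x^*\|<r$ and*
$$\langle z^*-x^*,z-x\rangle\ge\omega(\|z-x\|)\|z-x\|\qquad\text{for all }(z,z^*)\in G_\varepsilon .$$
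*Then $(x,x^*)\in G_\varepsilon$, and*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle+\Omega(\|y-x\|)\qquad\text{for }\|y\|<r.$$

PROOF. Fix $\mu\in(0,\delta)$. On the closed ball $D$ of radius $2\rho$ about $x$, consider
$$\psi(z)=f(z)-\langle x^*,z\rangle+\theta(\|z-x\|),\qquad\theta(t)=-\Omega(t)+2\mu t+10\delta(t-\rho)^+ .$$
This function is lower semicontinuous and bounded below, and $\psi(0)\le\frac32\delta\rho$. On the boundary of $D$ we have $\psi\ge(-3-3-2+10)\delta\rho=2\delta\rho$.

Ekeland's principle gives $z\in D$ with $\psi(z)\le\psi(0)$ which minimizes $\psi+\mu\|\cdot-z\|$ on $D$. This point is interior to $D$. It also satisfies $\|z\|<\varepsilon$ and $f(z)\le7\delta\rho<\varepsilon$.

Suppose that $t=\|z-x\|>0$. By the chain rule, every Clarke subgradient $q^*$ of $\theta(\|\cdot-x\|)$ at $z$ satisfies
$$\|q^*\|\le13\delta,\qquad\langle q^*,z-x\rangle\ge(2\mu-\omega(t))t .$$
By (1) there is $z^*\in\partial f(z)$ with $\|z^*-x^*+q^*\|\le\mu$ for one such $q^*$. Then $\|z^*\|\le15\delta$, so $(z,z^*)\in G_\varepsilon$. But $\langle z^*-x^*,z-x\rangle\le(\omega(t)-\mu)t$, contrary to the hypothesis.

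Hence $z=x$, and in particular $f(x)<\varepsilon$. For $\|y\|<r$ we have $\|y-x\|<\rho$, so minimality gives
$$f(y)\ge f(x)+\langle x^*,y-x\rangle+\Omega(\|y-x\|)-3\mu\|y-x\| .$$
Let $\mu\downarrow0$. Since $\Omega(t)=o(t)$, the functional $x^*$ is a regular subgradient at $x$, and so $(x,x^*)\in G_\varepsilon$. ∎

## 3. Locally monotone subdifferential

**THEOREM 3.1.** *Let $f$ be admissible at $\bar x$ and let $\bar x^*$ be a limiting subgradient there. Suppose that for some $\varepsilon>0$*
$$\langle x^*-y^*,x-y\rangle\ge\omega(\|x-y\|)\|x-y\|\qquad\text{for all }(x,x^*),(y,y^*)\in G_\varepsilon.\tag{7}$$
*Then $\bar x^*$ is a regular subgradient, and there is $r\in(0,\varepsilon)$ such that*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle+\Omega(\|y-x\|)\qquad\text{for all }(x,x^*)\in G_r,\ \|y-\bar x\|<r.\tag{8}$$
*The number $r$ depends only on $\varepsilon$, $\omega$, $\|\bar x^*\|$ and the constants of admissibility.*

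PROOF. We may assume (2) and $\varepsilon\le1$. Let $0<\delta\le\varepsilon/2$. Choose $s'\le\min(s,\varepsilon)$ with $|\omega|<\delta/2$ on $[0,2s']$.

The function is also admissible with constants $K,s'$. The two pairs in the conclusion of Lemma 2.2 would then lie in $G_\varepsilon$ and violate (7). Consequently
$$f(b)\ge-\delta\|b\|\qquad\text{for }\|b\|<\frac{\delta s'}{15(2+K)^2}.$$
Since $\delta$ is arbitrary, $0$ is a regular subgradient. For $\delta=\varepsilon/16$, this estimate provides a radius $\rho$ as in Lemma 2.3 which depends only on the stated data. That lemma gives (8). ∎

For $\omega(t)=\sigma t$, inequality (8) gives back (7) on $G_r$, so the two local properties are equivalent. With $\sigma<0$ we obtain a criterion for prox-regularity which does not assume a proximal subgradient, as [17] does. With $\sigma>0$ and $\bar x^*=0$ we obtain a local minimum with uniform quadratic growth. The case $\sigma=0$ leads to the local form of the two theorems of [11].

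**THEOREM 3.2.** *Let $f$ be admissible at $\bar x$ and let $\bar x^*$ be a limiting subgradient there. Write $V_\varepsilon=\{(x,x^*):\|x-\bar x\|<\varepsilon,\ \|x^*-\bar x^*\|<\varepsilon\}$. The following are equivalent.*

*(a) $G_\varepsilon$ is monotone for some $\varepsilon>0$.*

*(b) $G_\varepsilon=V_\varepsilon\cap\operatorname{gph}T$ for some $\varepsilon>0$ and some maximal monotone operator $T$.*

*(c) There are $\varepsilon>0$ and a continuous convex function $g$ on $X$ such that $G_\varepsilon=V_\varepsilon\cap\operatorname{gph}\partial g$, $g(x)\le f(x)$ for $\|x-\bar x\|<\varepsilon$, and $g(x)=f(x)$ whenever $(x,x^*)\in G_\varepsilon$.*

PROOF. Since $\partial g$ is maximal monotone [18], (c) implies (b). Clearly (b) implies (a).

Assume (a) and (2). Theorem 3.1 gives $r\le1$ for which (8) holds with $\Omega=0$, and shows that $(0,0)\in G_r$. Define
$$g(y)=\sup\{f(x)+\langle x^*,y-x\rangle:(x,x^*)\in G_r\}.$$
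By (8), $g\le f$ on the open ball of radius $r$. Hence $g$ is convex and $r$-Lipschitz, and $g(0)=0$. For every $(x,x^*)\in G_r$ we have $g(x)=f(x)$ and $x^*\in\partial g(x)$.

Because $0$ is a regular subgradient, Lemma 2.3 applies again, with $r$ in the role of $\varepsilon$. It gives $r'<r$ such that every pair in $V_{r'}$ which is monotonically related to $G_r$ belongs to $G_r$. This covers every $(x,x^*)\in V_{r'}\cap\operatorname{gph}\partial g$. For such a pair $f(x)=g(x)\le\|x\|<r'$, so it lies in $G_{r'}$. Thus (c) holds with $\varepsilon=r'$. ∎

Property (c) is variational convexity with respect to Clarke's subdifferential. It makes all subgradients in $G_\varepsilon$ regular, so in $\mathbb R^n$ it implies variational convexity in the sense of [19].

The uniformity in Theorem 3.1 has a global consequence.

**COROLLARY 3.3.** *Let $f$ be Lipschitz on $X$ and let $\bar x^*$ be a limiting subgradient at $\bar x$. Suppose that $\{(x,x^*)\in\operatorname{gph}\partial f:\|x^*-\bar x^*\|<\varepsilon\}$ is monotone for some $\varepsilon>0$. Then there is $r>0$ such that*
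$$f(y)\ge f(x)+\langle x^*,y-x\rangle$$
*for all $x,y\in X$ and all $x^*\in\partial f(x)$ with $\|x^*-\bar x^*\|<r$. In particular, if $\bar x^*=0$, then $\bar x$ is a global minimizer.*

PROOF. The functions $f_\lambda(u)=f(\bar x+\lambda u)/\lambda$, $\lambda>0$, have a common Lipschitz constant, and $\partial f_\lambda(u)=\partial f(\bar x+\lambda u)$. By Lemma 2.1(i) and Theorem 3.1, they all satisfy (8) at $(0,\bar x^*)$ with $\Omega=0$ and the same $r$. Apply this to $(x-\bar x)/\lambda$ and $(y-\bar x)/\lambda$ for large $\lambda$. ∎

At a Clarke subgradient which is not limiting, (c) cannot hold, although (b) may: take $f(x)=-|x|$ at $(0,0)$. For Lipschitz functions on Hilbert spaces, the inequality $g\le f$ is the only part of (c) that is lost.

**THEOREM 3.4.** *Let $X$ be a Hilbert space, let $f$ be Lipschitz near $\bar x$, and let $\bar x^*\in\partial f(\bar x)$. Suppose that near $(\bar x,\bar x^*)$ the graph of $\partial f$ coincides with that of a maximal monotone operator $T$. Then near $(\bar x,\bar x^*)$ it coincides with the graph of $\partial g$ for a continuous convex function $g$, and $f(x)=g(x)$ for the pairs $(x,x^*)$ of this common piece.*

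PROOF. Assume (2). Take $\varepsilon$ such that the two graphs agree in $V_\varepsilon$ and $f$ is Lipschitz for $\|x\|<\varepsilon$. By Minty's theorem [12], every $z\in X$ is uniquely of the form $z=Pz+Qz$ with $Qz\in T(Pz)$. The maps $P$ and $Q$ are monotone and nonexpansive, and they vanish at $0$.

Let $z(t)$ parametrize a segment in the ball $\|z\|<\varepsilon$, and put $x(t)=Pz(t)$, $v(t)=Qz(t)$. The maps $x$, $v$ and $f\circ x$ are Lipschitz, hence differentiable at almost every $t$. Fix such an interior $t$, and let $w\in\partial f(x(t))$.

Since $\partial f(x(t))$ is convex, $v(t)+\tau(w-v(t))\in T(x(t))$ for some small $\tau>0$. Monotonicity of $T$ gives
$$\tau\langle w-v(t),x(t')-x(t)\rangle\le\langle v(t')-v(t),x(t')-x(t)\rangle=O(|t'-t|^2).$$
Letting $t'\to t$ from both sides, we get $\langle w-v(t),\dot x(t)\rangle=0$. This holds for all $w\in\partial f(x(t))$. Therefore $f^\circ(x(t);\pm\dot x(t))=\pm\langle v(t),\dot x(t)\rangle$, and
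$$(f\circ x)'(t)=\langle v(t),\dot x(t)\rangle .$$

It follows that $e(z)=f(Pz)+\frac12\|Qz\|^2$ has derivative $\langle Qz,\dot z\rangle$ almost everywhere along each segment. So $\nabla e=Q$ on the ball. Thus $e$ is convex there and has a $1$-Lipschitz gradient.

Put $H=V_{\varepsilon/2}\cap\operatorname{gph}\partial f$, and let $(x_0,v_0),(x_1,v_1)\in H$. We estimate $e(x_1+v_0)$ from below at $x_0+v_0$ and from above at $x_1+v_1$:
$$e(x_0+v_0)+\langle v_0,x_1-x_0\rangle\le e(x_1+v_1)+\langle v_1,v_0-v_1\rangle+\tfrac12\|v_0-v_1\|^2 .$$
This simplifies to $f(x_0)+\langle v_0,x_1-x_0\rangle\le f(x_1)$. Hence
$$g(y)=\sup\{f(x)+\langle v,y-x\rangle:(x,v)\in H\}$$
is convex and Lipschitz, $H\subset\operatorname{gph}\partial g$, and $g(x)=f(x)$ for $(x,v)\in H$.

Conversely, let $(x,v)\in V_{\varepsilon/4}\cap\operatorname{gph}\partial g$ and $z=x+v$. The pair $(Pz,Qz)$ lies in $H$. Two pairs of the monotone set $\operatorname{gph}\partial g$ with the same sum are equal, so $(x,v)\in H$. ∎

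## 4. Limits of the results

We first consider Mordukhovich's subdifferential. Let
$$f(x,y)=\min\{|y|,\ |x|-y\}\qquad\text{on }\mathbb R^2.$$
Where the second term is active, every regular subgradient has second coordinate $-1$. Elsewhere $f=|y|$ locally. Hence $f$ and $|y|$ have the same limiting subgradients of norm less than $1$ at every point. Yet the origin is not a local minimizer of $f$. So in Theorem 3.2, (b) does not imply (c) for $\partial_M$.

The next theorem shows that the convex function $g$ may be lost altogether.

**THEOREM 4.1.** *Let $U\subset\mathbb R^2$ be open, and let $S:U\to\mathbb R^2$ be continuous and monotone, with $|S|\le1$. The following are equivalent.*

*(a) There is a lower semicontinuous $f$ on $\mathbb R^2$ with $\partial_Mf(x)\cap\{|v|<4\}=\{S(x)\}$ for all $x\in U$.*

*(b) There is a Lipschitz $f$ with this property.*

*(c) $S$ is locally a gradient on a dense open subset $O$ of $U$.*

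PROOF. Clearly (b) implies (a). Under (a), the points $x_0$ at which $S(x_0)$ is a regular subgradient are dense in $U$. For $\omega=0$, the proof of Lemma 2.3 uses (1) only with convex $p$, and it is valid for $\partial_M$ in $\mathbb R^2$. It shows that $f$ is finite near $x_0$ and that $f(y)\ge f(x)+\langle S(x),y-x\rangle$ for $x,y$ near $x_0$. Since $S$ is continuous, $S=\nabla f$ there. This proves (c).

Assume (c). We construct $11$-Lipschitz functions $f_k$ on $\mathbb R^2$ and disjoint open sets $P_k,A_k\subset U$. The sets $P_k$ will increase, $P_k\cup A_k$ will be dense in $U$, and:

(i) $\nabla f_k=S$ on $P_k$;

(ii) on $A_k$ the function $f_k$ is locally affine, with $10\le|\nabla f_k|<11$;

(iii) every regular subgradient $v$ of $f_k$ at $x\in U$ satisfies $v=S(x)$ or $|v|\ge4$.

Start with $f_0(x)=10x_1$, $P_0=\emptyset$ and $A_0=U$. Let $(U_k)_{k\ge1}$ be a base of nonempty open subsets of $U$. If $U_k$ meets $P_{k-1}$, change nothing and put $D_k=\emptyset$.

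Otherwise choose an open disc $D_k$ whose double lies in $U_k\cap A_{k-1}\cap O$. We take its radius $r_k$ smaller than $1/k$ and than all earlier radii. Move the center to $0$, rotate the axes and subtract a constant. On the doubled disc we then have
$$f_{k-1}(x)=px_1\ \ (10\le p<11),\qquad S=\nabla\psi,\qquad\psi(0)=0 .$$
Choose $q\in(p,11)$. For $h>0$ put
$$\pi(x)=h+\min\{qx_1,\ -3x_1+10x_2,\ -3x_1-10x_2\},\qquad\psi_h=\psi+\tfrac9{10}h .$$
The set
$$\Delta=\{\pi\ge px_1\}=\{x:\ x_1\ge-h/(q-p),\ (p+3)x_1+10|x_2|\le h\}$$
is a compact triangle. Take $h$ so small that it lies within distance $2^{-k}r_k$ of the center.

On $\Delta$ we have $px_1-\psi\le px_1+|x_1|+|x_2|$. The right side is at most $6h/7$ if $x_1\ge0$, and at most $h/10$ if $x_1<0$. So $\psi_h>px_1$ on $\Delta$. Define
$$f_k=\min(\pi,\psi_h)\ \text{ on }\Delta,\qquad f_k=f_{k-1}\ \text{ off }\Delta .$$
The two expressions agree on the boundary of $\Delta$, so $f_k$ is $11$-Lipschitz.

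Let $P_k=P_{k-1}\cup\{x\in\Delta:\psi_h<\pi\}$. This set is open and contains the center of $D_k$. To obtain $A_k$, remove from $A_{k-1}$ the boundary of $\Delta$, the creases of $\pi$ in $\Delta$, and the set $\{x\in\Delta:\psi_h\le\pi\}$. The set $\{x\in\Delta:\psi_h=\pi\}$ is nowhere dense, because the gradients of the two functions differ. Hence $P_k\cup A_k$ is dense, and (i) and (ii) hold.

Property (iii) needs checking only for $x\in\Delta$. If $\psi_h(x)\le\pi(x)$, then $x$ is interior to $\Delta$ and $\psi_h$ touches $f_k$ from above at $x$. So $v=S(x)$.

Otherwise let $\ell$ be an affine piece of $\pi$ which is active at $x$. The convex function $y\mapsto\max\{py_1,\ell(y)\}$ touches $f_k$ from above at $x$, so $v$ lies on the segment from $(p,0)$ to $\nabla\ell$. On this segment $v_1+|v_2|\ge7$, and therefore $|v|>4$. The induction is complete.

At each step where a change is made, $|f_k-f_{k-1}|\le22\cdot2^{-k}r_k$. Hence $f_k$ converges uniformly to an $11$-Lipschitz function $f$, and $|f-f_{k-1}|\le44\cdot2^{-k}r_k$ at these steps. On the dense open set $\bigcup P_k$ we have $\nabla f=S$.

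It remains to verify (iii) for $f$. Suppose first that $x\in D_k$ for infinitely many $k$. For each of them there is $y$ with $|y-x|=r_k$ and
$$f(y)\le f(x)-(10-88\cdot2^{-k})r_k .$$
Every regular subgradient at $x$ then has norm at least $10$.

Suppose next that $x\notin D_k$ for all $k>m$. For these $k$, the function $f_k-f_{k-1}$ vanishes near $x$, and its absolute value at $y$ is at most $44\cdot2^{-k}|y-x|$. Thus $(f-f_m)(y)=o(|y-x|)$, and $f$ has the same regular subgradients at $x$ as $f_m$.

So $f$ satisfies (iii). Taking limits of regular subgradients and using the continuity of $S$, we obtain (b). ∎

For an example, let $N\subset\mathbb R$ be closed and nowhere dense, with positive measure in every neighborhood of $0$. Put
$$m(t)=\int_0^t1_N,\qquad S(x)=(x_1,\ x_2+m(x_1)).$$
This map is Lipschitz, and $\langle S(x)-S(y),x-y\rangle\ge\frac12|x-y|^2$. In particular it is maximal monotone on $\mathbb R^2$. It is locally a gradient off $N\times\mathbb R$, so Theorem 4.1 applies on the disc $|x|<1/2$.

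However, the circulation of $S$ around $[-t,t]^2$ is $2t(m(t)-m(-t))>0$ for every $t>0$. We thus obtain a Lipschitz function for which $\partial_Mf$ is strongly and maximally monotone near $(0,0)$, but is cyclically monotone in no neighborhood of $(0,0)$. Theorem 3.4 therefore fails for $\partial_M$.

We now return to Clarke's subdifferential and allow $f$ to be merely continuous. In $\mathbb R^n$ one has [13, Theorems 2.38 and 3.57]
$$\partial f(x)=\overline{\operatorname{conv}}\,\bigl(\partial_Mf(x)+\partial^\infty f(x)\bigr).\tag{9}$$
For continuous $f$, the set $\partial^\infty f(x)$ consists of the limits of $t_kv_k$, where $t_k\downarrow0$ and $v_k$ is a regular subgradient at a point $x_k\to x$.

**EXAMPLE 4.2.** Admissibility cannot be replaced by continuity in Theorems 3.1 and 3.2. On $\mathbb R^2$ let
$$f(x,y)=(x^+)^2-\sqrt{\bigl|\,|y|-(x^+)^4\bigr|}\,.$$
There is no regular subgradient on the set $Z=\{|y|=(x^+)^4\}$. Near $(x,0)$ with $x>0$ the function is Lipschitz, and
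$$\partial f(x,0)=\{0\}\times[-1/(2x^2),\,1/(2x^2)]$$
consists of regular subgradients. Elsewhere $f$ is $C^1$, $|f_y|\to\infty$ on approaching $Z$, and $|f_x|\le2x^++4(x^+)^3|f_y|$.

By (9), $\partial f$ is empty on $Z$ except at the origin, where $\partial f=\partial_Mf=\{0\}\times\mathbb R$. For small $\varepsilon$, the localization at the limiting subgradient $0$ is therefore
$$G_\varepsilon=\{((x,0),(0,t)):0\le x<\varepsilon,\ |t|<\varepsilon\}.$$
This set is monotone, although $f(0,y)=-\sqrt{|y|}$.

**THEOREM 4.3.** *For every continuous map $S:\mathbb R^2\to\mathbb R^2$ there is a continuous function $f$ on $\mathbb R^2\times\mathbb R$ with the following property. For $|y|<1/4$ and $|t|<1$,*
$$(v,t)\in\partial f(x,y)\iff y=0\ \text{ and }\ v=S(x).$$

PROOF. Given a ball with center $c$, a vector $w$ and $\eta>0$, there is a smooth function $\psi$ supported in the ball with
$$|\psi|\le\eta,\qquad\nabla\psi(c)=w,\qquad\operatorname{dist}(\nabla\psi,[0,w])\le\eta .$$
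Indeed, take $\psi(z)=\chi(z)\,\tau\arctan(\langle w,z-c\rangle/\tau)$, where $\chi$ is a cutoff with values in $[0,1]$, equal to $1$ near $c$, and $\tau$ is small.

Let $(a_k)_{k\ge1}$ be dense in $\mathbb R^2$ and put $y_k=4^{-k-2}$. At $(a_k,y_k)$ the function $-\sqrt{|y|}$ has gradient $(0,-2^{k+1})$. Take a small ball $B_k$ about this point, of radius less than $y_k/4$. In it, add a function $\psi$ with $w=(S(a_k),0)$. In a much smaller concentric ball, add another with $w=(0,2^{k+1}-2)$.

We can arrange that the total change is at most $y_k^2$, and that in $B_k$ the new gradient stays within $1/k$ of the broken line
$$(0,-2^{k+1})\ \longrightarrow\ (S(a_k),-2^{k+1})\ \longrightarrow\ (S(a_k),-2).$$
At the center the gradient equals $(S(a_k),-2)$. Let $f$ be the result of all these changes.

The function $f$ is continuous, and $C^1$ for $y\ne0$. It satisfies $|f_y|\ge1$ for $0<|y|<1/4$. Since $f=-\sqrt{|y|}+O(y^2)$, it has no regular subgradient on the plane $y=0$.

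Consider gradients along a sequence tending to $(x,0)$. Their horizontal components are bounded, while $f_y$ can tend to either infinity. So $\partial^\infty f(x,0)=\{0\}\times\mathbb R$.

If the gradients converge, the points eventually lie in balls $B_k$ with $k\to\infty$, and the gradients are within $1/k$ of the second segment. Hence $\partial_Mf(x,0)\subset\{S(x)\}\times\mathbb R$. The centers of the balls show that this set contains $(S(x),-2)$. By (9), $\partial f(x,0)=\{S(x)\}\times\mathbb R$. ∎

Take for $S$ the rotation by a right angle. Near the origin, the graph of $\partial f$ is then the skew linear relation $\{((x,0),(Sx,t))\}$. It is maximal monotone, and it is cyclically monotone in no neighborhood of the origin. So the Lipschitz assumption in Theorem 3.4 cannot be replaced by continuity.

## 5. A final remark

In infinite dimensions, norm limits cannot be replaced by weak* limits in Theorems 3.1 and 3.2. For $f=-\|\cdot\|$ on $\ell^2$, the functional $0$ is the weak limit of the gradients at the points $e_n/n$. For $\varepsilon<1$, the localization $G_\varepsilon$ at $(0,0)$ lies in $\{0\}\times\ell^2$ and is monotone. Yet $0$ is a strict maximizer of $f$.

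The proof of Theorem 3.4 uses the Hilbert structure to join points of the graph by Lipschitz curves. We do not know whether that theorem holds in other infinite dimensional Banach spaces.
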